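# The Lemma Cost of Weak Answer Sets and Why Helly Numbers Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint answer set solver EZCSP interprets programs under the weak answer set semantics, in which a false constraint atom imposes no constraint. The same programs can be read strictly, so that a false atom imposes the complement of its constraint, and they then have the same solutions. We ask whether the two readings are equally expensive. Let $w$ and $s$ be the least numbers of theory lemmas, over the program's own constraint atoms, that refute an inconsistent program under the weak and the strict reading. We prove that

$$s\le w\le\min\left\{2^{s-1},\binom{s+h-1}{h}\right\},$$

where $h$ is the Helly number of the constraints. The first upper bound is attained, and the second is tight up to a factor $e^h$. For $n$ integer linear inequalities in a fixed number $d$ of variables, the worst case is $\Theta(n^d)$ lemmas under the strict reading and $\Theta(n^{2^d})$ under the weak one. For a finite constraint language over a finite domain, $w$ is polynomially bounded in $s$ if and only if the language has finite duality.

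## 1 Introduction

Constraint answer set programming (CASP) divides a search problem between two solvers. A base solver proposes answer sets of a logic program, and a theory solver checks the constraints that they select. A failed check comes back to the base solver as a *theory lemma*, a denial that forbids an infeasible combination of constraints.

Balduccini and Lierler (2017) study this interaction in the system EZCSP and compare its black-box, grey-box and clear-box integration schemas. To describe the language of the system they introduce *weak answer sets*. An ordinary answer set enforces the complement of a constraint whose atom is false, whereas a weak answer set ignores that constraint. The two notions disagree in general, as their examples show. In the *ez-programs* processed by EZCSP, however, constraints appear only in rule heads. For such programs either semantics can be used to compute the same solutions.

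The weak semantics then looks like the economical choice, since it sends fewer constraints to the theory solver. But it also keeps negated constraints out of lemmas. *How many more lemmas can this cost, and for which constraints?* We answer this question for inconsistent ez-programs, with lemmas formed from the constraint atoms of the program. Our contributions are the following.

1. We show that the Helly number $h$, the largest size of a minimal infeasible set of constraints, is the exact worst-case exponent of the loss. If $s$ lemmas suffice under the strict reading, then $\binom{s+h-1}{h}$ suffice under the weak one, whatever the number of atoms. For fixed $h$ this is optimal up to a constant factor. Without a bound on $h$, the exact worst case is $2^{s-1}$.
2. We determine the worst-case order of the number of lemmas, under both readings, for three classes of linear constraints in fixed dimension. For integer inequalities in $d$ variables the exponents are $d$ and $2^d$.
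3. We classify finite constraint languages over finite domains. With finite duality, the loss is polynomial. Every other language has programs that need exponentially many weak lemmas, although their strict reading has resolution refutations of polynomial length.

We begin with the two readings of an ez-program. Section 3 defines the two costs and shows that they are the optimal numbers of theory conflicts under each of the three integration schemas. Sections 4, 5 and 6 present the three contributions. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Programs with Constraint Atoms

We assume familiarity with answer sets of regular logic programs, choice rules $\{a\}$, and denials. Adding denials to a program removes exactly the answer sets that violate them. For a set $M$ of literals, $M^+$ is the set of its positive literals. We write $[m]$ for $\{1,\dots,m\}$.

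A *CA program* is a tuple $\langle\Pi,\mathcal C,\gamma,D\rangle$. Here $\Pi$ is a regular program, $\mathcal C$ is a set of its atoms that occur in no head, and $\gamma$ maps these *constraint atoms* to constraints over the nonempty domain $D$. We usually identify an atom with its constraint. The *asp-abstraction* $\Pi[\mathcal C]$ extends $\Pi$ by a choice rule for every constraint atom.

Let $L$ be a consistent set of literals over $\mathcal C$. A *solution* of $L$ is an evaluation of the variables that satisfies $c$ whenever $c\in L$ and violates $c$ whenever $\neg c\in L$. We call $L$ *feasible* if it has a solution and a *conflict* otherwise. A conflict is *positive* if it contains no negative literal. A *signing* is a complete and consistent set of literals over $\mathcal C$.

Let $M$ be a complete and consistent set of literals such that $M^+$ is an answer set of $\Pi[\mathcal C]$. Then $M$ is an *answer set* of the CA program if the signing included in $M$ is feasible. The set $M^+$ is a *weak answer set* if $M^+\cap\mathcal C$ is feasible.

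### 2.2 Two Readings of an ez-program

An *ez-program* $\mathcal E$ consists of $\mathcal C,\gamma,D$ as above and a regular program $E$. The atoms of $\mathcal C$ do not occur in $E$. Instead, for each $c\in\mathcal C$ it has an atom $required(c)$, which occurs only in heads. We call $\mathcal E$ *duplicate-free* if distinct atoms denote inequivalent constraints.

The *requirement set* of an answer set $A$ of $E$ is
$$req(A)=\{c\in\mathcal C\mid required(c)\in A\}.$$
A *solution* of $\mathcal E$ is a pair $(A,\alpha)$, where $\alpha$ is a solution of $req(A)$. Throughout, we call $\mathcal E$ *inconsistent* if $E$ has an answer set but $\mathcal E$ has no solution.

For $c\in\mathcal C$ consider the denials
$$\leftarrow required(c),\ not\ c \tag{1}$$
$$\leftarrow not\ required(c),\ c. \tag{2}$$

The *weak reading* of $\mathcal E$ extends $E$ by (1) and (2) and uses weak answer sets. This is the semantics given in the corrected version of Balduccini and Lierler (2017). The answer sets of its asp-abstraction are the sets $A\cup req(A)$.

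The *strict reading* extends $E$ by (1) only and uses ordinary answer sets. The answer sets of its asp-abstraction are the sets $A\cup X$ with $req(A)\subseteq X\subseteq\mathcal C$.

Both readings describe exactly the solutions of $\mathcal E$. For the weak reading this is immediate. For the strict reading, an evaluation solves $req(A)$ if and only if it solves some signing that includes $req(A)$.

## 3 Counting Theory Lemmas

The *lemma* of a conflict $L$ is the denial with body $L$, where $\neg$ is written as $not$. A set $F$ of conflicts *blocks* a set $X\subseteq\mathcal C$ if every signing that includes $X$ includes a member of $F$. It is a *cover* of $\mathcal E$ if it blocks every requirement set. For inconsistent $\mathcal E$ we define:

- $s(\mathcal E)$, the least size of a cover;
- $w(\mathcal E)$, the least size of a *positive cover*, that is, a cover consisting of positive conflicts;
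- $h(\mathcal E)$, the *Helly number*, the largest size of an inclusion-minimal positive conflict.

A set of positive conflicts blocks $X$ exactly when one of them is included in $X$. The requirement sets themselves form a positive cover, so $1\le s(\mathcal E)\le w(\mathcal E)<\infty$.

**Example 1.** Take $k\ge3$ jobs with integer start times, and demand that every job has a predecessor. For distinct $i,j\in[k]$ the program has the rules
$$\{p_{ij}\}.\qquad required(x_j<x_i)\leftarrow p_{ij}.$$
For every $i$, a denial demands at least one $p_{ij}$.

Each of the $(k-1)!$ cyclic arrangements of the jobs gives a requirement set that is a minimal conflict. Hence $w\ge(k-1)!$.

On the other hand, consider the conflicts $\{x_i<x_j,\ x_j<x_i\}$ and $\{x_i<x_j,\ x_j<x_l,\ \neg(x_i<x_l)\}$ for distinct $i,j,l$. A signing that includes none of them is a strict partial order. It has a minimal element, so it includes no requirement set. Hence $s\le k^3$.

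We now relate $s$ and $w$ to the transition graph of Balduccini and Lierler (2017, Section 5.2). A state $M\|\Gamma\|\Lambda$ of this graph consists of a record $M$ of literals and two sets of learned denials. The transitions are as follows.

- *Decide*, *Backtrack* and *Fail* perform backtracking search.
- *ASP-Propagate* adds a literal that holds in all answer sets of the asp-abstraction that extend $M$ and satisfy $\Gamma\cup\Lambda$.
- *CP-Propagate* adds $\bot$ when the constraint literals of $M$ form a conflict.
- Learning rules add entailed denials, and restart rules empty the record.

The black-box and grey-box schemas apply *CP-Propagate* only to complete candidates, and then learn and restart. The clear-box schema may apply it earlier and never restarts. To obtain the graph of the weak reading, we let *CP-Propagate* inspect only the positive constraint literals and let entailment refer to weak answer sets.

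The learning rules accept any entailed denial, including one that no theory call has justified. We therefore call a path from the initial state *explained* if each denial learned on it is of one of two kinds:

- it holds in all answer sets of the asp-abstraction that satisfy $\Gamma\cup\Lambda$; or
- it is learned right after *CP-Propagate* and is the lemma of a conflict among the literals that this rule inspected.

**Proposition 1.** *Let $\mathcal E$ be inconsistent. The least number of CP-Propagate edges on an explained path to Failstate is $s(\mathcal E)$ for the strict reading and $w(\mathcal E)$ for the weak reading. Each of the three integration schemas attains this minimum.*

*Proof.* Consider such a path. For each *CP-Propagate* edge take the conflict whose lemma is learned as its explanation, or all inspected literals if there is none. Let $F$ be the resulting set of conflicts. Under the weak reading they are positive.

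Suppose that $F$ is not a cover. Then some answer set $N$ of the asp-abstraction, viewed as a complete set of literals, includes no member of $F$. We claim two invariants along the path:

- $N$ satisfies all learned denials;
- if $N$ contains the decision literals of an initial segment of the record, then it contains the whole segment.

The first holds because the path is explained. It implies that *ASP-Propagate* preserves the second. When *CP-Propagate* or *Backtrack* applies, $N$ does not contain the record, so it does not contain all its decision literals. Hence these rules preserve the second invariant as well. The remaining cases are immediate. But *Fail* applies to an inconsistent record without decisions, which contradicts the second invariant. So $F$ is a cover.

Conversely, take a smallest cover $F$, positive in the case of the weak reading. Apply *Decide*, *ASP-Propagate*, *Backtrack* and *Fail* for as long as possible. Unless Failstate is reached, the record is an answer set of the asp-abstraction that satisfies the learned denials. It thus includes a member of $F$ whose lemma is not yet learned. Apply *CP-Propagate*, learn that lemma permanently, restart if the schema demands it, and repeat. Failstate is reached after at most $|F|$ such rounds. ∎

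Several constructions below have a common form. Let $\mathcal G_1,\dots,\mathcal G_k$ be nonempty families of sets of constraints. Their *selection program* has, for every $i$, every $X\in\mathcal G_i$ and every $c\in X$, the rules
$$\{p_{i,X}\}.\qquad required(c)\leftarrow p_{i,X}.$$
For every $i$, a denial demands at least one $p_{i,X}$. A *transversal* is a union of one member from each family. Every transversal is a requirement set, and every requirement set includes a transversal. We identify single constraints with singleton sets.

## 4 The Cost of the Weak Reading

**Theorem 1.** *For every inconsistent ez-program, with $s=s(\mathcal E)$, $w=w(\mathcal E)$ and $h=h(\mathcal E)$,*

(a) $w\le\binom{s+h-1}{h}$,

(b) $w\le 2^{s-1}$.

**Theorem 2.** *For all $h,m\ge2$ there is a duplicate-free inconsistent ez-program over linear inequalities with Helly number $h$, $w=m^h$ and $s\le h(m-1)+1$. Consequently,*
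$$w\ge\left(\frac{s+h-1}{h}\right)^h\ge e^{-h}\binom{s+h-1}{h}.$$
*For $m=2$ it satisfies $s=h+1$ and $w=2^{s-1}$.*

With $n$ constraint atoms, the bound $w\le n^h$ is obvious. Theorem 1(a) replaces $n$ by $s$, even though $s$ lemmas may mention arbitrarily many atoms and the Helly number says nothing about conflicts with negative literals.

The proof represents atoms by vectors of dimension $s$. Fix a cover $F$ of size $s$. For $a\in\mathcal C$ define $v_a\in\mathbb R^F$ by
$$v_a(L)=\begin{cases}1&\text{if }a\in L,\\-1&\text{if }\neg a\in L,\\0&\text{otherwise.}\end{cases}$$
For every requirement set $X$, choose an inclusion-minimal set $S_X\subseteq F$ that blocks $X$. Let $B_X$ be the set of atoms of $X$ that occur in $S_X$.

We use the theorem of Stiemke (1915): for a real matrix $A$, either $\varphi^{\mathsf T}A=0$ for some vector $\varphi$ with all entries positive, or there is a vector $u$ with $Au\ge0$ and $Au\ne0$.

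**Lemma 1.** *For every requirement set $X$:*

(i) *$S_X$ blocks $B_X$, and $B_X$ is a positive conflict;*

(ii) *there is $\varphi_X\in\mathbb R^F$ such that $\langle\varphi_X,v_a\rangle\neq0$ if and only if $a\in B_X$;*

(iii) *$B_X$ is the set of atoms that occur in $S_X$ and are never negated in it.*

*Proof.* (i) Take a signing that includes $B_X$ and make all atoms of $X$ true. The result includes a member of $S_X$. No atom occurring in $S_X$ has changed, so the original signing includes that member too. Thus $S_X$ blocks $B_X$. A solution of $B_X$ would induce a feasible signing that includes $B_X$, and a feasible signing includes no conflict. So $B_X$ is a conflict.

(ii) No member of $S_X$ contains $\neg a$ with $a\in X$, since such a member could be dropped. Let $A$ be the matrix with entries $v_a(L)$, with rows $L\in S_X$ and columns $a\in\mathcal C\setminus X$.

Suppose that $Au\ge0$ and $Au\neq0$. Call $L\in S_X$ *touched* if it mentions an atom $a$ with $u_a\ne0$. Some member is touched. By the minimality of $S_X$, there is a signing that includes $X$ and includes no untouched member. Modify it by making $a$ false if $u_a>0$ and true if $u_a<0$. It still includes $X$ and no untouched member.

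For a touched $L$, the nonnegative sum $\sum_a v_a(L)u_a$ has a nonzero term, and hence a positive one. The literal of $L$ corresponding to that term is now false. The modified signing therefore includes no member of $S_X$, a contradiction.

By Stiemke's theorem, some positive vector $\varphi$ satisfies $\varphi^{\mathsf T}A=0$. Extend it by zeros to $\varphi_X\in\mathbb R^F$. Then $\langle\varphi_X,v_a\rangle=0$ for $a\notin X$. The same holds for $a\in X\setminus B_X$, as such an atom does not occur in $S_X$. An atom of $B_X$ occurs in $S_X$ and is never negated there, so its product is positive.

(iii) We have just seen one inclusion. Conversely, an atom that occurs in $S_X$ and is never negated there has a positive product with $\varphi_X$, so it belongs to $B_X$. ∎

*Proof of Theorem 1.* (a) By Lemma 1(i), every $B_X$ includes a positive conflict of size at most $h$. Let $G$ be an inclusion-minimal family of such conflicts with the property that every $B_X$ includes a member of $G$. Since $B_X\subseteq X$, the family $G$ is a positive cover. By minimality, for every $Y\in G$ there is a requirement set $X(Y)$ such that $Y$ is the only member of $G$ included in $B_{X(Y)}$.

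Conflicts are nonempty. For $Y\in G$ form the polynomial
$$p_Y(z)=\prod_{a\in Y}\langle z,v_a\rangle,\qquad z\in\mathbb R^F,$$
repeating one factor so that there are exactly $h$ factors. By Lemma 1(ii), for $Y,Y'\in G$,
$$p_Y(\varphi_{X(Y')})\ne0\iff Y\subseteq B_{X(Y')}\iff Y=Y'.$$
The polynomials $p_Y$ are therefore linearly independent. They are homogeneous of degree $h$ in $s$ variables, so $w\le|G|\le\binom{s+h-1}{h}$.

(b) The sets $B_X$ form a positive cover, and by Lemma 1(iii) the set $S_X$ determines $B_X$. It suffices to count the distinct sets $S_X$.

The signing that makes every atom true includes a requirement set. Hence it includes some $N\in F$, which is positive. Split the subsets of $F$ into $2^{s-1}$ pairs $\{S,S\cup\{N\}\}$ with $N\notin S$. Suppose that $S_X=S$ and $S_{X'}=S\cup\{N\}$. Since $N$ is positive, Lemma 1(iii) gives $B_X\subseteq B_{X'}\subseteq X'$. By Lemma 1(i), $S$ then blocks $X'$, contrary to the minimality of $S_{X'}$. So each pair contains at most one set of the form $S_X$. ∎

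The next lemma serves both Theorem 2 and the following section.

**Lemma 2.** *Let $c_{ij}$, for $i\in[h]$ and $j\in[m]$, be pairwise inequivalent constraints such that $c_{i,j+1}$ implies $c_{ij}$. Suppose that every transversal of the families $\{c_{i1},\dots,c_{im}\}$ is a minimal conflict. Then their selection program has Helly number $h$, $w=m^h$ and $s\le h(m-1)+1$.*

*Proof.* A minimal positive conflict has at most one constraint from each family, since each family is ordered by implication. So the minimal positive conflicts are exactly the transversals. They form a positive cover. Each of them is a requirement set, and so belongs to every positive cover. This gives the Helly number and $w$.

Now take the conflicts $\{c_{ij},\neg c_{i1}\}$ for $j\ge2$, together with $\{c_{11},\dots,c_{h1}\}$. A signing that includes a transversal and no conflict of the first kind makes every $c_{i1}$ true. Thus these $h(m-1)+1$ conflicts form a cover. ∎

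*Proof of Theorem 2.* Work over $\mathbb Z$, $\mathbb Q$ or $\mathbb R$ with $d=h-1$ variables. Let $c_{ij}$ be $x_i\ge j$ for $i\le d$, and let $c_{hj}$ be $x_1+\dots+x_d\le-j$. Every transversal is infeasible, and it becomes feasible when any member is removed. Apply Lemma 2.

The displayed inequalities follow from $m\ge(s+h-1)/h$ and $\binom th\le(et/h)^h$. For $m=2$, Theorem 1(b) gives $2^h=w\le2^{s-1}\le2^h$. ∎

## 5 Linear Constraints in Fixed Dimension

In this section, constraints compare linear expressions with rational coefficients. An *inequality* uses one of $<,\le,>,\ge$.

**Theorem 3.** *Fix $d\ge1$. Among duplicate-free inconsistent ez-programs with at most $n$ constraint atoms in $d$ variables, the largest values of $s$ and $w$ are as follows. The implicit constants depend on $d$.*

| | Constraints | $s$ | $w$ |
|---|---|---|---|
| (a) | inequalities over $\mathbb Q$ or $\mathbb R$ | $\Theta(n^d)$ | $\Theta(n^{d+1})$ |
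| (b) | inequalities over $\mathbb Z$ | $\Theta(n^d)$ | $\Theta(n^{2^d})$ |
| (c) | inequalities, $=$ and $\ne$ over $\mathbb Z$, for $d\ge2$ | $\Theta(n^{d+1})$ | $2^{\Theta(n)}$ |

Thus integrality does not change the worst-case order under the strict reading. Under the weak reading it raises the exponent from $d+1$ to $2^d$.

For the upper bounds on $s$ we construct an *exhaustive* set of conflicts, meaning that every infeasible signing includes one of them. Such a set depends only on the constraints, and it is a cover of every inconsistent program over them. If a black-box or grey-box solver always takes its explanations from this set, then the size of the set bounds the number of theory conflicts, whichever candidates the base solver returns.

Hyperplanes in $\mathbb R^d$ are in *general position* if any $k\le d$ of them meet in a flat of dimension $d-k$, and no $d+1$ of them meet. Let the two literals of a hyperplane denote its two open sides, and let $P_K$ be the intersection of the sides in a set $K$ of literals. A *cell* is a signing $M$ with $P_M\ne\emptyset$. An arrangement of $n$ hyperplanes, in any position, has $O(n^d)$ faces of all dimensions (Matoušek 2002, Chapter 6).

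**Lemma 3.** *For $n\ge1$ hyperplanes in general position in $\mathbb R^d$, there is a family of at most $\binom{n-1}{d}$ sets $K$ of literals with $P_K=\emptyset$ such that every signing that is not a cell includes one of them.*

*Proof.* For $n=1$ both signings are cells. For $d=1$, with points $t_1<\dots<t_n$, take the $n-1$ sets $\{x<t_i,\ x>t_{i+1}\}$.

Let $n,d\ge2$, and let $H$ be the last hyperplane. By induction there is a family $F_1$ for the other hyperplanes in $\mathbb R^d$, and a family $F_2$ for their traces on $H$. For $K\in F_2$, the convex set $P_K$ misses $H$, so it misses one of the open sides of $H$. Let $K'$ extend $K$ by the literal of such a side. The family $F_1\cup\{K'\mid K\in F_2\}$ has size at most
$$\binom{n-2}{d}+\binom{n-2}{d-1}=\binom{n-1}{d}.$$

Consider a signing $M\cup\{l\}$ that is not a cell, where $l$ is a literal of $H$. If $P_M=\emptyset$, then $M$ includes a member of $F_1$. Otherwise the open set $P_M$ misses the side $l$, and therefore misses $H$. So $M$ includes some $K\in F_2$. The set $P_K\supseteq P_M$ meets the side opposite to $l$, whence $K'=K\cup\{l\}$. ∎

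*Proof of Theorem 3.*

*Upper bounds on $s$.* For (a) and (b), choose one solution for every feasible signing. Write each inequality as $f>0$ or $f\ge0$ with $f$ affine, and replace $f$ by $f-\varepsilon$ or $f+\varepsilon$, respectively. For small $\varepsilon>0$, the new function is positive at the chosen points that satisfy the inequality and negative at the other chosen points. This property survives small changes of the coefficients. We may therefore assume that the new functions define hyperplanes in general position.

Every feasible signing is now a cell. The sets given by Lemma 3 are included in no cell, so they are conflicts of the original constraints. Add to them all cells that are infeasible for the original constraints. The result is an exhaustive set of $O(n^d)$ conflicts.

For (c), order the atoms and take the shortest infeasible prefix of each infeasible signing. These prefixes form an exhaustive set. Each extends a feasible prefix by one literal. The truth values of the constraints are constant on every face of the arrangement of their hyperplanes, so there are $O(n^d)$ feasible prefixes of each length. The total is $O(n^{d+1})$.

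*Lower bounds on $s$.* Put $t=x_1+\dots+x_d$. For (a) and (b), given $a\in[m]^d$, let $|a|=a_1+\dots+a_d$ and
$$X_a=\{x_1\ge a_1,\ \dots,\ x_d\ge a_d,\ t<|a|\}.$$
The selection program of the single family $\{X_a\mid a\in[m]^d\}$ is inconsistent and has at most $2dm$ constraint atoms. Let $M_a\supseteq X_a$ be the signing in which $x_i\ge j$ is true exactly for $j\le a_i$, and $t<b$ is true exactly for $b\ge|a|$.

The point $a$ satisfies all of $M_a$ except $t<|a|$. Decreasing its $i$th coordinate by one gives a point that satisfies all of $M_a$ except $x_i\ge a_i$. Hence every conflict included in $M_a$ includes $X_a$. If $X_a\subseteq M_{a'}$, then $a\le a'$ coordinatewise and $|a|\ge|a'|$, so $a=a'$. No conflict is included in two of these signings, and $s\ge m^d$.

For (c), take the selection program of the $d+1$ families $\{x_i=j\mid j\in[m]\}$ and $\{t=-j\mid j\in[m]\}$. Every transversal $X$ is a conflict. Let $M_X$ be the signing whose true atoms are those of $X$. If one equation of $X$ is omitted, the others have a unique solution, which is integral. It falsifies every equation in the family of the omitted one, since the left-hand side has the wrong sign. This point therefore satisfies all of $M_X$ except the omitted equation. Thus every conflict included in $M_X$ includes $X$, and $s\ge m^{d+1}$.

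*Upper bounds on $w$.* By Helly's theorem, a finite family of convex sets in $\mathbb R^d$ with no common point has a subfamily of at most $d+1$ sets with no common point. This applies over $\mathbb Q$ too, since rational inequalities with a real solution have a rational one. For common integer points, the same statement holds with $2^d$ in place of $d+1$ (Doignon 1973). The minimal positive conflicts form a cover, which gives the bounds in (a) and (b). In (c) we use $w\le2^n$.

*Lower bounds on $w$.* The construction in Theorem 2 settles (a), and also (b) for $d=1$. Let $d\ge2$. For $u\in\{0,1\}^d$, put $l_i^u=x_i$ if $u_i=0$ and $l_i^u=1-x_i$ if $u_i=1$. Define
$$f_u=(m+1)\,l_1^u+m\,(l_2^u+\dots+l_d^u),$$
and consider the $2^d$ families $\{f_u\ge j\mid j\in[m]\}$. We check the hypotheses of Lemma 2.

- The constraints are pairwise inequivalent over $\mathbb Z$. Within a family this holds because $f_u$ takes every integer value. For distinct $u,u'$, some variable has coefficients of opposite signs in $f_u$ and $f_{u'}$.
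- Every transversal is infeasible. Given $x\in\mathbb Z^d$, let $u_i=1$ exactly when $x_i\ge1$. Then $f_u(x)\le0$.
- Every transversal is minimal. At the point $u$ we have $f_{u'}(u)\ge m$ for all $u'\ne u$.

Hence $w=m^{2^d}$ with $2^dm$ atoms, which proves (b).

For (c), take the selection program of the $k$ families $\{x_1\ne j,\ x_1+x_2\ne j\}$, $j\in[k]$, and of the three one-element families given by $x_1\ge1$, $x_1\le k$ and $x_2=0$. Every transversal is a conflict. The point $(j,0,\dots,0)$ satisfies all of it except the $j$th disequation. So a conflict included in a transversal contains all $k$ chosen disequations, and $w\ge2^k$ with $2k+3$ atoms. ∎

## 6 Finite Constraint Languages

Let $D$ be finite and let $\mathcal R$ be a finite set of relations on $D$. A *system* is a finite set of constraints $R(v_1,\dots,v_r)$ with $R\in\mathcal R$, where variables may repeat. A map $g$ from variables to variables sends a constraint $c$ to a constraint $g(c)$, and a system $O$ to a system $g(O)$. If $O$ is infeasible, so is $g(O)$.

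The language $\mathcal R$ has *finite duality* if there are finitely many infeasible systems such that every infeasible system includes an image of one of them. This property is decidable (Larose et al. 2007). For example, $\{<\}$ on $[q]$ has finite duality, whereas $\{\ne\}$ on $[q]$ with $q\ge2$ does not.

**Theorem 4.** *Let $\mathcal R$ be a finite language over a finite domain.*

(a) *If $\mathcal R$ has finite duality, there is a constant $h$ such that $w(\mathcal E)\le s(\mathcal E)^h$ for all inconsistent ez-programs $\mathcal E$ over $\mathcal R$.*

(b) *Otherwise there are duplicate-free inconsistent ez-programs $\mathcal E_\ell$ over $\mathcal R$, for $\ell\ge2$, of size $\ell^{O(1)}$ and with $w(\mathcal E_\ell)\ge2^{\Omega(\ell)}$. The rules of their strict reading and suitable lemmas, viewed as clauses, have a resolution refutation of length $\ell^{O(1)}$. In particular, $s(\mathcal E_\ell)\le\ell^{O(1)}$.*

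Part (b) accounts for the Boolean reasoning as well as for the lemmas. It does not assume that $\mathcal R$ contains equality or can name the values of the domain.

We first need long and narrow infeasible systems. Call two variables adjacent if they share a constraint. We use the following result of Larose et al. (2007, Lemma 2.4): if $\mathcal R$ lacks finite duality, then minimal infeasible systems, which are connected, contain pairs of variables at arbitrarily large distance. The layered construction in the next proof also comes from that paper. Put $q=|D|$.

**Lemma 4.** *If $\mathcal R$ lacks finite duality, then for every $\ell\ge2$ there is a minimal infeasible system $O$ with at least $\ell$ constraints and the following structure. Its variables are partitioned into layers $V_0,\dots,V_\ell$ of size at most $q^2$, and each constraint lies within two consecutive layers.*

*Proof.* Take variables $(i,a,b)$ for $0\le i\le\ell$ and $a,b\in D$, where $i$ is the layer. In layer $0$ identify variables with the same $a$. In layer $\ell$ identify variables with the same $b$. Let $P$ consist of the constraints
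$$R\big((i_1,a_1,b_1),\dots,(i_r,a_r,b_r)\big)$$
such that $(a_1,\dots,a_r)\in R$, $(b_1,\dots,b_r)\in R$, and any two of the $i_k$ differ by at most one.

We show that $P$ is infeasible. Take a minimal infeasible system $Q$ with variables $u,v$ at distance at least $\ell+2$. Let $\alpha$ satisfy the constraints of $Q$ that avoid $v$, and let $\beta$ satisfy those that avoid $u$. Map each variable $x$ to $(\lambda(x),\alpha(x),\beta(x))$, where
$$\lambda(x)=\min\{\ell,\ \max\{0,\ dist(u,x)-1\}\}.$$
A constraint that avoids both $u$ and $v$ is mapped into $P$. A constraint containing $u$ is satisfied by $\alpha$ and is mapped into layer $0$, where $\beta$ may be replaced by $\alpha$. The case of $v$ is symmetric, with layer $\ell$. So $P$ includes an image of $Q$.

Let $O$ be a minimal infeasible subsystem of $P$. For each $i\in[\ell]$, some constraint of $O$ meets both layer $i-1$ and layer $i$. Otherwise, giving $(j,a,b)$ the value $a$ for $j<i$ and the value $b$ for $j\ge i$ would solve $O$. Hence $|O|\ge\ell$. ∎

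*Proof of Theorem 4.* (a) Finite duality bounds the sizes of minimal infeasible systems by a constant $h$. Apply Theorem 1(a) and the inequality $\binom{s+k-1}{k}\le s^k$.

(b) Take $O$ from Lemma 4. Let $V$ be its set of variables, and let $Y$ be a set of $N=2|V|=O(\ell)$ new variables. An *instance* is a constraint $g(c)$, where $c\in O$ and $g$ maps the variables of $c$ into $Y$. We use one constraint atom for each class of equivalent instances.

The program $\mathcal E_\ell$ has a choice rule $\{p(v,y)\}$ for all $v\in V$ and $y\in Y$. For each $v$, a denial demands at least one $p(v,y)$. For each $c\in O$ with variables $v_1,\dots,v_k$ and each map $g$ as above, it has the rule
$$required(g(c))\leftarrow p(v_1,g(v_1)),\dots,p(v_k,g(v_k)). \tag{3}$$
Its size is polynomial in $\ell$. Every requirement set includes an image of $O$, so the program is inconsistent.

*The weak reading.* Let $U\subseteq V$ consist of the variables on which the truth value of some constraint of $O$ depends. By minimality, no constraint of $O$ is constantly true or constantly false. Each variable occurs in a number of constraints bounded in terms of $\mathcal R$ and $q$. Hence $|U|=\Omega(\ell)$.

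For an injective map $g:V\to Y$, the set $g(O)$ is both a requirement set and a minimal conflict. It therefore belongs to every positive cover. Since $g(O)$ determines $g(U)$, even when constraints are taken up to equivalence,
$$w(\mathcal E_\ell)\ge\binom{N}{|U|}\ge2^{|U|}.$$

*Diagrams.* For the strict reading we use a bounded set of variables as stand-ins for domain values. A *diagram* on a nonempty set $S\subseteq Y$ is a consistent set of literals that assigns a truth value to exactly the instances $g(c)$ with $g$ ranging in $S$.

Variables $y,y'\in S$ are *twins* in a diagram $\delta$ if $\delta$ gives the same value to $g(c)$ and $g'(c)$ whenever $g$ and $g'$ range in $S$ and agree except at one variable, which they send to $y$ and $y'$. This is an equivalence relation. Let $\rho(\delta)$ be its number of classes.

Variables with equal values in a solution are twins, so $\rho(\delta)\le q$ for feasible $\delta$. Twins remain twins when a diagram is restricted to a set containing them. Hence $\rho$ cannot decrease when a diagram is extended.

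For each feasible $\delta$, fix a solution $\alpha$ and a set $T$ of representatives of its classes. Call a feasible diagram $\delta'\supseteq\delta$ a *tame extension* of $\delta$ if $\rho(\delta')=\rho(\delta)$. No two members of $T$ are twins in $\delta'$. So every variable $y$ of $\delta'$ is a twin of exactly one $\tau(y)\in T$. Put $\alpha_{\delta'}=\alpha\circ\tau$. This evaluation has two properties.

- It solves $\delta'$. Indeed, replacing variables by their twins one at a time shows that $g(c)$ has the same value in $\delta'$ as $(\tau\circ g)(c)$. The latter value is recorded in $\delta$, and so is the value under $\alpha$.
- If $\delta\subseteq\delta'\subseteq\delta''$ are diagrams on nested sets and $\delta''$ is tame, then $\delta'$ is tame and $\alpha_{\delta''}$ extends $\alpha_{\delta'}$. This follows from the monotonicity of $\rho$ and the uniqueness of $\tau(y)$.

*The refutation.* Say that a set $W$ of literals is *excluded* once we have a clause all of whose literals are false under $W$. A conflict is excluded by its lemma. If $W\cup\{a\}$ and $W\cup\{\neg a\}$ are excluded, at most one resolution step excludes $W$. If $W\cup\{p(v,y)\}$ is excluded for all $y$, then at most $N$ steps, starting from the denial for $v$, exclude $W$.

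Call a feasible diagram $\delta$ on $S$ *small* if $|S|\le2q^2\rho(\delta)$. We exclude all small diagrams, in decreasing order of $\rho$. This suffices: every diagram on one fixed variable is small or a conflict, and resolving on the atoms of these diagrams gives the empty clause.

Fix a small $\delta$ on $S$, and assume that the small diagrams with larger $\rho$ are excluded. Put $V_{-1}=\emptyset$. Partition $O$ into sets $O_0,\dots,O_\ell$, with $O_i$ lying within $V_{i-1}\cup V_i$. For a map $g$, write $p_g$ for the set of atoms $p(v,g(v))$.

A *position* at level $i$, for $-1\le i\le\ell$, is a pair $(g,\delta')$ such that:

- $g$ maps $V_i$ into $Y$;
- $\delta'$ is a tame extension of $\delta$ to $S\cup g(V_i)$;
- $\alpha_{\delta'}\circ g$ extends to an evaluation of $V_0\cup\dots\cup V_i$ that solves $O_0\cup\dots\cup O_i$.

We exclude $\delta'\cup p_g$ for every position, in decreasing order of level. There is no position at level $\ell$, because $O$ is infeasible. Let $(g,\delta')$ be at level $i-1$. Consider any map $g':V_i\to Y$ and any diagram $\delta''\supseteq\delta'$ on $S\cup g(V_{i-1})\cup g'(V_i)$. One of four cases applies.

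1. $\delta''$ is a conflict. Its lemma excludes it.
2. $\delta''$ is feasible and $\rho(\delta'')>\rho(\delta)$. It has at most $|S|+2q^2$ variables, so it is small and already excluded.
3. $\delta''$ is tame and makes $(g\cup g')(c)$ false for some $c\in O_i$. The resolvent of (3) and (1) excludes $\delta''\cup p_g\cup p_{g'}$.
4. $\delta''$ is tame and makes all these instances true. Then $\alpha_{\delta''}\circ(g\cup g')$ solves $O_i$ and agrees with $\alpha_{\delta'}\circ g$ on $V_{i-1}$. So $g'$ and the restriction of $\delta''$ to $S\cup g'(V_i)$ form a position at level $i$, which has already been handled.

In every case $\delta''\cup p_g\cup p_{g'}$ is excluded. Resolve on the atoms of $\delta''\setminus\delta'$, and then on the choices for the variables of $V_i$. This excludes $\delta'\cup p_g$. At level $-1$, the pair $(\emptyset,\delta)$ is a position, so $\delta$ is excluded.

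Every diagram used has at most $2q^3+2q^2$ variables, and hence a bounded number of atoms. Every map $g$ or $g'$ has at most $q^2$ arguments. There are thus $N^{O(1)}$ choices of $(\delta,g,g',\delta'')$ at each level, and the refutation has length $\ell^{O(1)}$. Answer sets of the asp-abstraction satisfy the clauses of the program, so the lemmas used form a cover. ∎

## 7 A Brief Account on Related Work

**Semantics.** The distinction between weak and ordinary answer sets also appears as the distinction between non-strict and strict constraint atoms (Lierler and Susman 2017; Janhunen et al. 2017). In satisfiability modulo theories, withholding such literals from the theory solver is known as pure-literal filtering (Sebastiani 2007). We are not aware of earlier bounds on the resulting loss in terms of the Helly number, or of a classification by constraint language.

**Numbers of lemmas.** It is well known that suitable atoms can replace exponentially many cycle lemmas by transitivity lemmas (Bryant and Velev 2002). Example 1 is an instance of this phenomenon. Hadarean et al. (2015) give a general lower-bound criterion for lemmas over a fixed alphabet, based on assignments that cannot share a conflict. Our lower bounds use the same principle. Civini et al. (2026) develop algorithms that enumerate complete sets of lemmas for a formula. Theorem 3 gives the worst-case order of the smallest such sets for its three classes of constraints.

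**Boolean functions.** A DNF with $s$ terms has at most $2^s-1$ prime implicants (see Sloan et al. 2008). This yields $w\le2^s-1$, which Theorem 1(b) sharpens to the exact bound. It yields no polynomial bound when the Helly number is fixed. Blais et al. (2014) study the power of negation in a related setting, that of DNF approximations to monotone functions.

**Techniques.** The positive dependence in Lemma 1 is a known property of minimally unsatisfiable clause sets, connected with linear autarkies (Davydov et al. 1998; Kullmann 2000). The dimension count follows the linear algebra method, as used for zero patterns by Rónyai et al. (2001). Lemma 3 uses deletion and restriction in the manner of Zaslavsky (1975). Twins are a standard tool in the study of full homomorphisms (Feder and Hell 2008; Ball et al. 2010).

## 8 Conclusions

The weak and strict readings of an ez-program have the same solutions, but refuting them can take very different numbers of lemmas. The Helly number of the constraints is the worst-case exponent of the difference. For finite languages over finite domains, the difference is polynomially bounded exactly under finite duality. By Proposition 1, changing the integration schema or strengthening the base solver does not remove it, as long as theory lemmas explain failed checks over the program's own atoms.

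A change of encoding does remove it, provided that complements of constraints are available. For each of the $n$ constraint atoms $c$, take a new atom $\bar c$ for its complement and add the rules
$$\{b_c\}.\qquad required(c)\leftarrow b_c.\qquad required(\bar c)\leftarrow not\ b_c.$$
Every requirement set now spells out a signing. Either this signing includes an original requirement set, or the new requirement set includes a pair $\{c,\bar c\}$. Replacing $\neg c$ by $\bar c$ in a smallest cover and adding these pairs gives a positive cover of size at most $s(\mathcal E)+n$.

Our results concern the best available explanations. They do not measure the time spent inside the theory solver, where complements can be costly. How these two costs balance on practical encodings is a question for experiments.
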